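# Optimizing over trained GNNs via environment counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular design with a trained graph neural network (GNN) asks for the connected graph on $N$ atoms with the best prediction. Existing mixed-integer formulations index the atoms and then add constraints against symmetric solutions. This paper shows that the indexes are unnecessary. We determine exactly which counts of local atom environments come from a connected simple graph. For every message-passing GNN, this gives an exact formulation with no symmetric solutions, whose numbers of variables and constraints do not depend on $N$. Its relaxation has an additive gap bounded independently of $N$. At fixed depth, the optimum can be computed in time polynomial in the network size and $\log N$. In contrast, branch-and-bound on the big-M formulation needs $N^{\Omega(N)}$ leaves for a fixed two-layer network, even if only one indexing of each molecule is kept. Our formulation can be exponentially large in the network, and we show that computing the optimal value per atom is EXPTIME-complete. For unrestricted depth, we construct polynomially many linear constraints that keep exactly one connected graph from each class that message passing cannot distinguish.

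## 1 Introduction

A GNN trained to predict a molecular property can serve as the objective of a design problem. Mixed-integer programming (MIP) solves this problem with a certificate of global optimality [1, 2, 3]. The formulations contain a copy of the network for each atom and a binary variable for each possible bond, so a molecule appears once for each indexing of its atoms. Zhang et al. [1] proposed lexicographic constraints that remove most of these copies and proved that every molecule survives. Their experiments show large savings, but many instances with eight heavy atoms remain unsolved after ten hours.

One response is to break more symmetry. Compact constraints for general graphs are only partial [4], and efficiently constructible complete ones would place graph isomorphism in coNP [5]. For bounded valence, complete constraints follow in principle from canonical labeling [6]. Even these leave $N^{\Omega(N)}$ molecules to search.

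However, a GNN has more invariance than graph isomorphism. Its output depends only on how many atoms have each local environment [7, 8], which suggests using these counts as decision variables. Counting descriptors have a long history in molecular design [9], and Bordenave and Coste [10] characterized the counts that come from a simple graph. A molecule must also be connected. Message passing cannot detect connectivity, so an exact formulation needs a way to decide it from the counts alone.

This paper gives a min-max theorem for that question (Theorem 1) and turns it into a formulation with no node indexes (Theorem 2). The relaxation of this formulation is within a constant of the optimum for every $N$ (Theorem 3). For the architecture used in [1], at any width, the design problem is solvable in time polynomial in $\log N$, and one finite computation gives the optimal values for all $N$ (Theorem 4). We then show that removing isomorphic copies cannot give the big-M formulation comparable strength (Theorem 5). Finally, we remove all symmetry of the problem with polynomially many constraints at any depth (Theorem 6).

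**Paper structure:** Section 2 defines the problem, proves the realization theorem, and builds the formulation. Section 3 derives the computational consequences. Section 4 discusses limitations and future work. The appendices contain the remaining proofs.

## 2 Methodology

### 2.1 Definition of the design problem

Fix a finite set of elements with valences at most 4. It includes carbon, nitrogen, oxygen and sulfur, with valences 4, 3, 2 and 2. A *chemical graph* is a simple graph with an element at each atom and an order $b_{uv}\in\{1,2,3\}$ on each bond, such that the orders at each atom sum to at most its valence. Hydrogens are implicit. A *molecule* is a connected chemical graph with at least two atoms. These are the structures described by constraints (C1)–(C21) of [1].

The binary input vector $x_v^{(0)}$ records the element of $v$ and the multiset of its bond orders. The 16 features in [1] carry this information. A GNN with $L\ge1$ layers computes:

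$$
x_v^{(l)}=\psi_l\Big(x_v^{(l-1)},\ \{\!\{(b_{uv},x_u^{(l-1)}):u\in\mathcal N(v)\}\!\}\Big),\qquad \mathit{GNN}(G)=\phi\Big(\sum_v x_v^{(L)}\Big)
$$

where double braces denote a multiset and the *head* $\phi$ is a dense ReLU network. The maps $\psi_l$ are arbitrary, so attention, degree normalization, smooth activations and bond features are allowed. We study:

$$
\mathrm{OPT}(N)=\min\{\mathit{GNN}(G): G\text{ is a molecule with }N\text{ atoms}\}\tag{OPT}
$$

Statements about running time concern *standard* networks. These have rational weights and layers $\sigma(Wx_v+W'\sum_{u\in\mathcal N(v)}x_u+\beta)$, where $\sigma$ is ReLU or the identity. This is GraphSAGE with sum aggregation. We write $S$ for the encoding length of the network.

### 2.2 Symmetry handling by counting

**Environments.** Let $\mathcal X_0$ be the set of possible input vectors. Let $\mathcal X_l$ be the set of values of $\psi_l$ on features from $\mathcal X_{l-1}$ with at most four neighbors. A *color* is a feature history $c=(c_0,\dots,c_{L-1})\in\mathcal X_0\times\dots\times\mathcal X_{L-1}$. A *stub* $(c,b,c')$ describes one end of a bond of order $b$, leading from an atom of color $c$ to an atom of color $c'$.

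An *environment* $\tau$ is a nonempty multiset of stubs $(c,b_i,c^i)$ with a common first entry, such that $c_0$ records the orders $b_i$ and:

$$
c_l=\psi_l\big(c_{l-1},\{\!\{(b_i,c^i_{l-1})\}\!\}\big),\quad 1\le l<L\tag{ENV}
$$

The right-hand side with $l=L$ defines a vector $h_\tau$. Let $K$ be the number of environments.

Every atom of a molecule has an environment. If $n_\tau$ atoms have environment $\tau$, then:

$$
\mathit{GNN}(G)=\Phi(n):=\phi\Big(\sum_\tau n_\tau h_\tau\Big)
$$

The *count vector* $n=n(G)$ does not depend on the indexing. Our task is to describe the count vectors that occur.

**Realizations.** A *stub system* is a finite set $V$ of colored nodes, each carrying a multiset of stubs that begin with its color. A count vector defines one by taking $n_\tau$ nodes with stubs $\tau$.

The reverse of $s=(c,b,c')$ is $\bar s=(c',b,c)$, and $t=\{s,\bar s\}$ is the *type* of $s$. A *realization* pairs every stub with a reverse stub, and each pair forms a bond. The result is a multigraph, in which loops and pairs of parallel bonds count as cycles. It is *simple* if it has no loops and at most one bond between any two nodes.

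Let $V_t$ be the set of nodes with a stub of type $t$, and let $m_t$ be half the number of such stubs. Every realization has $m_t$ bonds of type $t$. For a set $Y$ of types, write $m(Y)=\sum_{t\in Y}m_t$. Let $\kappa(Y)$ be the number of components of the graph on $V$ in which every $V_t$ with $t\notin Y$ is made a clique. Our condition for connectivity is:

$$
\kappa(Y)\le 1+m(Y),\quad\text{for every set }Y\text{ of types}\tag{CUT}
$$

*Remark:* Take $L=1$. The disjoint union of butane and cyclopropane has the same counts as heptane. The union of propane and ethylcyclopropane also has $N-1$ bonds and $\kappa(\emptyset)=1$. However, $Y=\{\mathrm{CH_3{-}CH_2}\}$ gives $\kappa(Y)=5$ and $m(Y)=3$, so no molecule has these counts.

**Switches.** Let $uv$ and $u'v'$ be two bonds of the same type, named so that $u$ and $u'$ have the same color. *Switching* them replaces them by $uv'$ and $u'v$. This preserves the stubs at every node. Algorithm 1 uses switches to build a realization with as few components as possible. Differences such as $M\setminus G_0$ are differences of multisets of bonds, with their orders.

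> **Algorithm 1** Realization algorithm
>
> **Input:** A stub system and a simple realization $G_0$, possibly disconnected.
>
> 1. For each type $t$, create a set $E_t$ of temporary edges joining all pairs in $V_t$. Let $M$ be a largest forest on $V$ with at most $m_t$ edges from each $E_t$.
> 2. For each type $t$ with $m_t>0$, in turn:
>    - Remove the edges of $E_t$ from $M$. Pair the stubs of type $t$ arbitrarily and add these bonds.
>    - While a bond of type $t$ lies on a cycle and another component contains a bond of type $t$, switch these two bonds.
> 3. While $M$ is not simple:
>    - Choose $uv\in M\setminus G_0$ that is a loop or has a parallel bond in $M$.
>    - Choose $uv'\in G_0\setminus M$ and then $u'v'\in M\setminus G_0$, both of the same type as $uv$.
>    - Switch $uv$ and $u'v'$.
>
> **Output:** $M$

### 2.3 Theoretical guarantee

We begin with three properties and a lemma, which are proved in Appendix A.

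**Property 1.** *$K$ is bounded by a function of $L$ alone. For a standard network, the environments and the vectors $h_\tau$ can be listed in time $2^{\mathrm{poly}(S)}$, and in time $\mathrm{poly}(S)$ when $L$ is fixed.*

Suppose that some atoms of a chemical graph are assigned environments. Call such an atom *intact* if it has its assigned element, all its neighbors have assignments, and its bonds give exactly its assigned stubs when read with the assigned colors.

**Property 2.** *If every atom within distance $L$ of $v$ is intact, then the true environment of $v$ is the assigned one. In particular, a simple realization of a count vector $n$ is a chemical graph with count vector $n$.*

**Property 3.** *If $u$ and $v$ remain connected after deleting $uv$ and $u'v'$, then switching these bonds does not increase the number of components. It decreases that number if the bonds were in different components.*

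Call a type *rare* if $m_t\le32$.

**Lemma 1.** *Suppose that a stub system has a realization and at most four stubs per node. It has a simple realization if and only if its stubs of rare types can be paired into a simple graph. Any such pairing can be extended to a simple realization in polynomial time.*

The next theorem needs no bound on the degrees or on the number of bond orders.

**Theorem 1.** *If a stub system has a simple realization, then the least number of components of a simple realization is:*

$$
k=\max_Y\big(\kappa(Y)-m(Y)\big)
$$

*Algorithm 1 attains this number in polynomial time. In particular, a connected simple realization exists if and only if a simple realization exists and (CUT) holds.*

*Proof.* Delete the bonds with types in $Y$ from any realization. Each remaining bond lies inside some $V_t$ with $t\notin Y$, so at least $\kappa(Y)$ components remain. Restoring $m(Y)$ bonds leaves at least $\kappa(Y)-m(Y)$ components. Hence every realization has at least $k$ components. We show that $M$ has at most $k$ components after each step of the algorithm.

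*Step 1.* Let $E$ be the disjoint union of the sets $E_t$. Let $\rho_1$ be the rank function of its graphic matroid, and let $\rho_2$ be that of the partition matroid with capacities $m_t$. By the matroid intersection theorem [11], a largest common independent set can be found in polynomial time and has size:

$$
\min_{Z\subseteq E}\big(\rho_1(Z)+\rho_2(E\setminus Z)\big)
$$

Given $Z$, put $Y=\{t:|E_t\setminus Z|\ge m_t\}$. Then:

$$
\rho_1(Z)+\rho_2(E\setminus Z)=\rho_1(Z)+\sum_{t\notin Y}|E_t\setminus Z|+m(Y)\ \ge\ \rho_1\Big(\bigcup_{t\notin Y}E_t\Big)+m(Y)
$$

The last expression is $|V|-\kappa(Y)+m(Y)\ge|V|-k$. The forest therefore has at most $k$ components.

*Step 2.* Consider the iteration for type $t$. Let $H$ be $M$ after the removal of $E_t$, and let $q$ be the number of components of $H$ that meet $V_t$. Relative to $H$, the removed edges had lowered the number of components by at most $\min(m_t,q-1)$.

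By Property 3, each switch in the while loop lowers the number of components, so the loop ends. At that point one of two cases holds.

*Case 1:* No bond of type $t$ lies on a cycle. These bonds then lower the number of components of $H$ by $m_t$.

*Case 2:* All bonds of type $t$ lie in one component. This component contains $V_t$, so these bonds lower the number by $q-1$.

In both cases, the iteration does not increase the number of components. After the last iteration, $M$ is a realization.

*Step 3.* The graph $G_0$ has no loops and at most one bond on each pair. Thus the bond $uv$ exists whenever $M$ is not simple. Let $t$ be its type.

Every node has equally many stubs of type $t$ in $M$ and in $G_0$, and hence equally many in $M\setminus G_0$ and in $G_0\setminus M$. Applying this at $u$ gives $uv'$, and applying it at $v'$ gives $u'v'$.

We have $v'\ne u$ because $G_0$ is simple. We have $v'\ne v$ because no bond belongs to both differences. Therefore $u'v'$ is neither $uv$ nor a bond parallel to $uv$. It follows that $u$ and $v$ remain connected after both bonds are deleted, and Property 3 applies.

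The switch removes two bonds from $M\setminus G_0$ and adds at most one, since $uv'\in G_0\setminus M$. After at most $\sum_t m_t$ switches, $M$ is simple and still has at most $k$ components. ∎

### 2.4 Connection & Difference to the realization literature

The balance equations between stubs and their reverses are the consistency equations of signature-based molecular design [9]. For unlabeled graphs without a connectivity requirement, Bordenave and Coste [10] reduce realizability to degree sequence conditions.

The closest result on connectivity is the detachment theorem of Nash-Williams [12]. It covers the case of Theorem 1 in which every stub is its own reverse and multigraphs are allowed. The form of (CUT) and the use of matroids come from that theory. Nagamochi [13] applied detachments to infer connected graphs from counts of labeled nodes and edges. Theorem 1 shows that two further requirements create no new obstruction to connectivity: matching the two directions of each type, and keeping the graph simple across all bond orders. This lets us prescribe environments of any depth.

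Counting types is also standard in two-variable logic [14], including its extension by trees [15], and in decidability results for GNNs [16]. Lifted inference with connectivity constraints [17] yields, for a fixed network, a running time polynomial in $N$, with an exponent that depends on the network. Below we obtain an explicit MIP, a bounded relaxation gap, and a running time polynomial in $\log N$. Our combination of balance and reachability constraints resembles the description of Parikh images of context-free languages [18], where the structures are rooted trees.

### 2.5 A mixed-integer formulation without node indexes

Let $d_\tau(s)$ be the multiplicity of stub $s$ in $\tau$, and let $T(\tau)$ be the set of types in $\tau$. At most $4K$ types occur.

**Size and balance.** Introduce nonnegative integer variables $n_\tau$ and $m_t$, with:

$$
\sum_\tau n_\tau=N\tag{F1}
$$

$$
\sum_\tau d_\tau(s)\,n_\tau=\begin{cases}m_t,&s\ne\bar s\\2m_t,&s=\bar s\end{cases}\qquad\forall t,\ \forall s\in t\tag{F2}
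$$

Constraints (F2) say exactly that a realization exists.

**Connectivity.** Think of a rooted spanning tree. Variable $r_\tau$ marks the environment of the root. For $t\in T(\tau)$, variable $p_{t,\tau}$ counts the atoms with environment $\tau$ whose bond to their parent has type $t$. These variables are nonnegative and continuous:

$$
\sum_\tau r_\tau\le1,\qquad r_\tau+\sum_{t\in T(\tau)}p_{t,\tau}=n_\tau\quad\forall\tau,\qquad\sum_\tau p_{t,\tau}\le m_t\quad\forall t\tag{F3}
$$

Build a directed network whose vertices are a source, the environments and the types. It has an arc from the source to each $\tau$, with capacity $r_\tau$. For each $t\in T(\tau)$, it has an arc $\tau\to t$ with capacity $n_\tau$ and an arc $t\to\tau$ with capacity $p_{t,\tau}$. Using separate continuous flow variables for each destination, we require:

$$
\text{a flow of value }\mathbf 1[n_\tau\ge1]\text{ exists from the source to }\tau,\quad\forall\tau\tag{F4}
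$$

Here and below, an indicator $\delta=\mathbf 1[y\ge j]$ of an integer $0\le y\le N$ is a binary variable with $j\delta\le y\le j-1+N\delta$.

**Simplicity.** A *block* consists of all stubs between an unordered pair of colors, possibly equal. Bonds from different blocks cannot be parallel, so simplicity can be checked block by block.

The *profile* of a node in a block is its multiset of stubs in that block. A block has $O(1)$ nonempty profiles $\pi$, and the number $y_\pi$ of nodes with profile $\pi$ is linear in $n$. If $y_\pi\ge65$, no type in $\pi$ is rare. Thus the capped counts $\min(y_\pi,65)$ determine the rare types of the block and the nodes that carry them. Introduce the indicators $\mathbf 1[y_\pi\ge j]$ for $1\le j\le65$ and require:

$$
\text{in each block, the rare stubs can be paired into a simple graph}\tag{F5}
$$

Each block has $O(1)$ indicator patterns, and one linear inequality excludes each pattern that fails.

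**Theorem 2.** *For $N\ge2$, a vector $n$ extends to a solution of (F1)–(F5) if and only if it is the count vector of a molecule with $N$ atoms. Hence minimizing $\Phi(n)$ over (F1)–(F5) solves (OPT). The system has $O(K^2)$ variables and constraints. It has $O(K)$ integer variables, all determined by $n$, so no molecule is represented twice.*

*Proof.* The counts of a molecule satisfy (F1), (F2) and (F5). Define $r$ and $p$ from a rooted spanning tree, which gives (F3). The tree path from the root to an atom with environment $\tau$ gives a walk from the source to $\tau$ along arcs of capacity at least 1. This walk contains a path, which gives (F4).

Conversely, take a solution. By (F2), (F5) and Lemma 1, it has a simple realization. By Theorem 1 and Property 2, it remains to prove (CUT). Fix $Y$ and put:

$$
w_\tau=r_\tau+\sum_{t\in Y\cap T(\tau)}p_{t,\tau}
$$

By (F3), $\sum_\tau w_\tau\le1+m(Y)$. We account for each component counted by $\kappa(Y)$ with one unit of this sum.

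*Case 1:* $T(\tau)\subseteq Y$. The $n_\tau$ nodes with environment $\tau$ are isolated, and $w_\tau=n_\tau$ by (F3).

*Case 2:* $T(\tau)\not\subseteq Y$ and $n_\tau\ge1$. All nodes with environment $\tau$ lie in one component. Let $Q$ be the set of environments in that component. Let $R$ consist of $Q$ and the types outside $Y$ that occur in $Q$.

An arc $\tau'\to t$ entering $R$ has capacity $n_{\tau'}=0$, since otherwise $\tau'$ would belong to $Q$. Every other arc entering $R$ comes from the source or from a type in $Y$. The total entering capacity is therefore $\sum_{\tau'\in Q}w_{\tau'}$, which is at least 1 by (F4).

The sets $Q$ are disjoint and contain no environment from Case 1. Summing gives $\kappa(Y)\le\sum_\tau w_\tau\le1+m(Y)$.

Finally, (F4) uses $K$ flows on $O(K)$ arcs, and all other parts have $O(K)$ variables and constraints. ∎

*Remark:* The bounds (C22)–(C25) of [1] on elements, double bonds, triple bonds and rings are linear in $(n,m)$. For example, the number of rings is $\sum_tm_t-N+1$. Theorem 2 remains exact when these bounds are added. The message-passing layers enter only through the list of environments and the constants $h_\tau$, so only the head needs a MIP encoding.

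## 3 Computational consequences

### 3.1 Strength of the relaxation

Let $P_N$ be the set of real vectors $n$ that extend to a nonnegative real solution of (F1)–(F3), and put $\mathrm{REL}(N)=\min_{P_N}\Phi$. This is a linear program when the head is linear. In general, it is an optimization of the dense head over a polytope.

Define $P_\infty$ by the same constraints with $N=1$ and $r=0$. Let $\Phi_0$ be $\Phi$ with the biases of the head set to zero. Let $\Lambda$ be the Lipschitz constant of $\Phi$ in the $\ell_1$ norm.

**Theorem 3.** *For every $N\ge2$ and every $\nu\in P_N$ with $k$ nonzero entries, there is a molecule $G$ with $N$ atoms such that $\|n(G)-\nu\|_1\le C3^Lk$, where $C$ is an absolute constant. Consequently:*

$$
\mathrm{REL}(N)\le\mathrm{OPT}(N)\le\mathrm{REL}(N)+C3^LK\Lambda
$$

*and the optimal value per atom satisfies:*

$$
\lambda:=\lim_{N\to\infty}\frac{\mathrm{OPT}(N)}N=\min_{P_\infty}\Phi_0
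$$

*Proof.* Let $(\nu,m,p,r)$ satisfy the relaxed constraints. Take $\lfloor\nu_\tau\rfloor$ nodes with environment $\tau$. At most $4k$ types have $m_t>0$. For each of them, add dummy nodes with one stub until the stubs of that type can be paired into exactly $\lceil m_t\rceil+32$ bonds. This uses $O(k)$ dummies. None of these types is rare, so Lemma 1 gives a simple realization.

For any $Y$, (F3) implies $\sum_{\tau:T(\tau)\subseteq Y}\nu_\tau\le1+m(Y)$. The other environments contribute at most $k$ components to $\kappa(Y)$, and the dummies contribute $O(k)$. Hence $\kappa(Y)\le m(Y)+O(k)$. The new system has at least $m_t$ bonds of each type, so Theorem 1 gives a simple realization with $O(k)$ components. Deleting the dummies, which are leaves, gives a chemical graph with no more components.

In each component, choose a leaf of a spanning tree, or the only atom if there is just one. Delete its non-tree bonds, make its remaining bond single, and change its element to carbon. Join the chosen atoms and $N-\sum_\tau\lfloor\nu_\tau\rfloor\le k$ new carbon atoms by a path of single bonds.

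The result is a molecule $G$ with $N$ atoms, of which $O(k)$ are not intact. A ball of radius $L$ has fewer than $2\cdot3^L$ atoms. By Property 2, all but $O(3^Lk)$ atoms have their assigned environments. This proves the first claim, and with it the upper bound on $\mathrm{OPT}(N)$. The lower bound follows from Theorem 2.

For the limit, divide all variables by $N$. The constraints become those of $P_\infty$, with $\sum_\tau r_\tau\le1/N$ in place of $r=0$. Their solution sets are nonempty and compact, and decrease to the solution set defining $P_\infty$. The function $\Phi_0$ is continuous and positively homogeneous. Moreover, $\Phi-\Phi_0$ is bounded because ReLU is 1-Lipschitz. Thus $\mathrm{REL}(N)/N\to\min_{P_\infty}\Phi_0$. ∎

### 3.2 Solving to optimality

**Theorem 4.** *The following statements hold for standard networks.*

*(a) Fix the numbers of message-passing layers and dense layers. Then $\mathrm{OPT}(N)$ and an optimal count vector can be computed in time $\mathrm{poly}(S,\log N)$, also under the bounds (C22)–(C25). An optimal molecule can be written down in $\mathrm{poly}(N)$ further time.*

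*(b) For every network, one can compute integers $N_0$ and $J\ge1$ such that $\mathrm{OPT}(N+J)=\mathrm{OPT}(N)+\lambda J$ for all $N\ge N_0$.*

*(c) The number $\lambda$ is rational and can be computed in time $2^{\mathrm{poly}(S)}$. Deciding whether $\lambda<0$ is EXPTIME-complete, even for a linear head.*

*Proof.* (a) By Property 1, $K$ is bounded by a constant and the formulation can be built in polynomial time. On a polyhedron in $\mathbb R^K$ where the earlier dense layers are affine, the next layer defines at most $S$ hyperplanes. These cut the polyhedron into $O(S^K)$ cells. Since the depth is fixed, we can list in polynomial time closed polyhedra that cover $\mathbb R^K$ and on which $\Phi$ is affine.

On each polyhedron, Theorem 2 gives a mixed-integer linear program with a bounded number of variables. Lenstra's algorithm [19] solves such a program in time polynomial in its encoding length. Lemma 1 and Algorithm 1 then construct the molecule.

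(b) Once the support of $n$ is fixed, $\kappa(Y)$ is an affine function of $n$. Hence (F1), (F2), (F5) and (CUT) form a Boolean combination of linear conditions on the integers $(N,n,m)$. The function $\Phi$ has finitely many rational affine pieces, so $D\Phi$ is integer-valued on integer vectors for some integer $D>0$.

The function $N\mapsto D\cdot\mathrm{OPT}(N)$ is therefore definable in Presburger arithmetic. Definable sets are effectively semilinear [20], so this function is eventually affine on each residue class of some computable modulus, beyond a computable threshold. By Theorem 3, the slope of $\mathrm{OPT}$ on every class is $\lambda$.

(c) By Theorem 3 and Property 1, it suffices to solve one rational linear program of size $2^{\mathrm{poly}(S)}$ for each activation pattern of the head. Appendix B proves hardness. ∎

*Remark:* Part (c) shows that the exponential dependence on the network is inherent. Suppose that an algorithm turns each network with a linear head into a program $\min\{c^Tx:Ax\ge b_0+Nb_1\}$ of value $\mathrm{OPT}(N)-o(N)$. By duality, $\lambda=\min\{c^Tx:Ax\ge b_1\}$. By the time hierarchy theorem, the algorithm needs time $2^{S^{\Omega(1)}}$ on infinitely many inputs.

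### 3.3 Comparison with indexed formulations

Consider the following two-layer network, with identity activations and identity head. Its first layer reads the degree from the input features:

$$
x_v^{(1)}=\deg v,\qquad x_v^{(2)}=\sum_{u\in\mathcal N(v)}x_u^{(1)}-6x_v^{(1)}+9
$$

Its output is $\sum_v(\deg v-3)^2$, so $\mathrm{OPT}(N)=0$ for even $N\ge4$. Constraints (F2) give $\Phi(\nu)=\sum_\tau\nu_\tau(|\tau|-3)^2$ on $P_N$. Our relaxation therefore proves the optimal bound without branching.

The big-M formulation of [1] replaces each product $e_{u\to v}x_u^{(1)}$ by a variable $z_{u\to v}$. With the tightest bounds $1\le x_u^{(1)}\le4$, the constraints are:

$$
e_{u\to v}\le z_{u\to v}\le4e_{u\to v},\qquad x_u^{(1)}-4(1-e_{u\to v})\le z_{u\to v}\le x_u^{(1)}-(1-e_{u\to v})\tag{big-M}
$$

These are also the McCormick inequalities for the bilinear formulation. Looser bounds only weaken them.

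We allow general branching: a node may be split into any polyhedra, defined on the integer variables, that cover its integer solutions. A tree *certifies* a bound if the linear relaxation at every leaf is infeasible or has at least that value. The proof below uses a midpoint argument, a standard tool for such trees [21].

**Theorem 5.** *Take the big-M formulation of this network with (C1)–(C21). Add any linear constraints on the molecular structure variables and on new auxiliary variables, provided that every molecule keeps at least one indexing. For even $N$ and $0\le\varepsilon<1$, every tree certifying the bound $-\varepsilon N$ has at least $N^{(1-\varepsilon)N/2}\,2^{-O(N)}$ leaves.*

*Proof.* There are $N^{3N/2}2^{-O(N)}$ labeled connected cubic graphs on $N$ nodes [22], and hence at least $N^{N/2}2^{-O(N)}$ up to isomorphism. Each is an all-carbon molecule with single bonds and value 0. Choose one feasible solution for each of them.

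Suppose that two chosen solutions, with edge sets $E$ and $E'$, lie in the same leaf. Their midpoint is feasible for the relaxation at that leaf. For each pair $\{u,v\}\in E\triangle E'$, it has $e_{u\to v}=1/2$, $x_u^{(1)}=3$ and $z_{u\to v}=3/2$, in both directions.

Lower these $z$ variables to 1 and update the outputs. Constraints (big-M) still hold, and no structure variable, added variable or integer variable has changed. The objective is now $-|E\triangle E'|$. Therefore $|E\triangle E'|\le\varepsilon N$.

Given $E$, each such $E'$ arises by deleting at most $\varepsilon N/2$ edges and pairing the freed ends again. There are at most $2^{3N/2}N^{\varepsilon N/2}$ ways to do so. This bounds the number of chosen solutions in a leaf, and the claim follows. ∎

### 3.4 Breaking all symmetry in polynomial size

For deep networks, listing the environments may be too expensive. Theorem 1 also gives constraints on the original indexed variables that avoid this list.

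Call two graphs *$L$-equivalent* if they have the same count vector when every $\psi_l$ returns its arguments unchanged. This is equivalence under $L$ rounds of Weisfeiler–Leman refinement. Isomorphic graphs are $L$-equivalent, and all $L$-layer GNNs agree on $L$-equivalent graphs.

**Theorem 6.** *In time $\mathrm{poly}(N,L)$, one can construct linear constraints on the molecular structure variables and auxiliary binary variables whose binary solutions are in bijection with the $L$-equivalence classes of $N$-atom molecules. Each solution encodes a molecule in its class. The same holds, in time $\mathrm{poly}(N,L,F)$, for connected graphs of unrestricted degree with $F$ binary node features and unlabeled edges.*

*Proof.* Given a connected graph $G$, run $L$ rounds of refinement. After each round, replace the values by their ranks in sorted order, so that they stay short. Then sort the nodes by environment. The resulting indexed stub system, with its input features, depends only on the class of $G$.

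From this system alone, compute a simple realization block by block. For molecules, use exhaustive search on the at most 192 rare stubs of each block, followed by Lemma 1. For unlabeled edges, each block is a degree sequence problem or a bipartite degree sequence problem. The classical greedy algorithms solve these in polynomial time [23, 24].

Now apply Algorithm 1, resolving all choices by fixed rules, and call the result $G^*$. Since $G$ is a connected simple realization, Theorem 1 shows that $G^*$ is connected. By Property 2, whose proof does not use the degree bound, $G^*$ is $L$-equivalent to $G$. It depends only on the class, so exactly one indexed graph in each class satisfies $G=G^*$.

The test that the input encodes a valid connected graph with $G=G^*$ runs in polynomial time. It therefore has a Boolean circuit that can be constructed in polynomial time. Encode each NOT gate by $g=1-a$, and each AND gate by $g\le a$, $g\le b$ and $g\ge a+b-1$. Require output 1. The input determines every gate variable, which gives the bijection. ∎

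*Remark:* Otto [25] constructed canonical representatives for refinement run to stability, without prescribing connectivity. Theorem 6 treats the coarser classes at any given depth and keeps the representative connected. The barrier in [5] does not apply, because the constraints may discard a graph whenever an equivalent one remains.

## 4 Discussion & Conclusion

For message-passing GNNs, optimization over molecules reduces exactly to optimization of the dense head over environment counts. Connectivity is captured by (CUT), and the formulation and its relaxation gap stay bounded as the molecule grows. The difficulty of the problem is thus governed by the network, while its dependence on $N$ is polylogarithmic. Theorem 5 shows that removing isomorphic copies from the big-M formulation cannot achieve this.

**Limitations.** The results are theoretical, and we report no experiments. With four elements, several thousand environments occur for one layer, and more than $10^9$ for a generic two-layer network. The constants in (F5) and the circuit in Theorem 6 are also large. We do not claim a speed-up at the sizes tested in [1]. Rounding in Theorem 3 may violate added linear bounds by an amount independent of $N$. Theorem 5 does not cover cuts or bound tightening on hidden features. Side constraints must be functions of the counts, which excludes conditions on ring sizes. Some restriction of this kind is necessary, since approximating the optimum of general local objectives that detect cycles is undecidable [26].

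**Future work.** The relaxation is a natural candidate for column generation, especially because the rounding error depends only on the number of environments used. Another direction is to find small explicit inequalities that can replace (F5) and the circuit in Theorem 6. It would also be useful to extend Theorem 1 to fixed scaffolds and to features that record whether a bond lies in a ring.

## A Theoretical guarantee: supplementary

**Proof of Property 1.** We have $|\mathcal X_l|\le|\mathcal X_{l-1}|\,(3|\mathcal X_{l-1}|+1)^4$. An environment is specified by at most five colors and four bond orders. This bounds $K$ in terms of $L$, and gives polynomial-time enumeration for fixed $L$.

In a standard network, every feature is an integer multiple of $1/D$, where $D\le2^S$ is the product of the denominators of all weights and biases. Its absolute value is at most $2^{\mathrm{poly}(S)}$. A color has $O(S)$ coordinates, so there are $2^{\mathrm{poly}(S)}$ colors. Exhaustive enumeration, layer by layer, lists the sets $\mathcal X_l$ and then the environments within the stated time. ∎

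**Proof of Property 2.** We show by induction on $l<L$ that, if all atoms within distance $l$ of $u$ are intact, then $x_u^{(l)}$ is entry $l$ of the color assigned to $u$.

For $l=0$, the atom has its assigned element and bond orders. For $l>0$, the induction hypothesis applies to $u$ and its neighbors. The arguments of $\psi_l$ at $u$ are therefore those in (ENV), which proves the claim.

If all atoms within distance $L$ of $v$ are intact, it follows that $v$ and its neighbors have their assigned colors. Hence $v$ has its assigned stubs. In a simple realization of a count vector, the valence bounds hold by the definition of an environment, and every atom is intact. ∎

**Proof of Property 3.** After the switch, $u$ and $v$ are still connected. The new bonds attach $v'$ to $u$ and $u'$ to $v$, so all four nodes lie in one component. Any path that used a deleted bond can be rerouted. If the two bonds were in different components, these components have merged. ∎

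**Proof of Lemma 1.** A simple realization restricts to a simple pairing of the rare stubs. Conversely, extend such a pairing arbitrarily to a realization. If the result is not simple, it has a bond $uv$ of a non-rare type $t$ that is a loop or has a parallel bond.

The nodes $u,v$ and their neighbors number at most 8, so they meet at most 32 bonds. Since $m_t>32$, some bond $u'v'$ of type $t$ avoids all these nodes. Switch $uv$ and $u'v'$.

Consider the number of adjacent pairs of distinct nodes. Deleting $uv$ loses no pair. Deleting $u'v'$ loses at most one, and none if it is a loop. The new bonds create two pairs, unless both old bonds were loops, in which case they create one. The number therefore increases strictly. After at most $\sum_tm_t$ switches the realization is simple, and no rare bond has changed. ∎

## B Hardness of the optimal value per atom

We prove the hardness claim in Theorem 4(c). Alternating polynomial space equals EXPTIME [27], so take an alternating polynomial-space machine and an input. After adding a step counter, we may assume the following:

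- Configurations are the bit strings of some polynomial length $q$.
- Each configuration has at most two successors, computed by a polynomial-size circuit.
- The successor relation is acyclic, and the initial configuration is not a successor.

A universal configuration accepts if all its successors accept. An existential configuration accepts if at least one successor does. Malformed strings are existential and have no successors.

**The network.** The *level* of an atom is its distance to the nearest carbon. Each carbon $v$ reads a string of $q+2$ bits. Bit $j$ is 1 if there is a path $v=u_0,u_1,\dots,u_j$ in which $u_i$ has level $i$ and $u_j$ is sulfur. The first $q$ bits form a configuration $\omega(v)$, and the last two form a *tag*.

Call a carbon $v$ *valid* if:

1. Its carbon neighbors have distinct tags.
2. Their configurations include all successors of $\omega(v)$ if $\omega(v)$ is universal, and at least one successor if it is existential.
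3. At most one carbon neighbor has a configuration with successor $\omega(v)$.

A carbon outputs $4\cdot\mathbf 1[v\text{ is invalid}]-\mathbf 1[\omega(v)\text{ is initial}]$. Other atoms output 0, and the head is the identity.

A standard network of polynomial size computes these outputs on every molecule. Boolean gates at an atom are ReLU units with zero neighbor weights. An OR over neighbors is $\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$, where $y$ is the neighbor sum. Hence $O(q)$ rounds compute the relevant levels and the strings.

Each carbon then sends its configuration and a constant 1 in one of four channels, selected by its tag. The sums show whether condition 1 holds. If it does, they reveal each neighboring configuration separately, and a circuit checks conditions 2 and 3.

*Case 1: the machine accepts.* Turn a finite accepting computation tree into a tree of carbons. Working down from the root, choose tags so that the carbon neighbors of each carbon have distinct tags. Attach to each carbon a chain of $q+2$ oxygen and sulfur atoms that spells its string. All bonds are single, and the root has a free valence.

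Attach the roots of many copies to distinct atoms on a path of nitrogens, and lengthen the path to reach exactly $N$ atoms. Every carbon is valid, and each copy contributes $-1$. The number of copies can be taken linear in $N$, so $\lambda<0$.

*Case 2: the machine rejects.* Take any molecule and start a walk at each carbon with the initial configuration. If the current carbon is valid and has a rejecting configuration, condition 2 provides a neighbor with a rejecting successor. Move to that neighbor. By acyclicity, every walk ends at an invalid carbon.

By condition 3, a walk through a valid carbon can be traced back uniquely to its start. Thus each valid carbon lies on at most one walk. An invalid carbon with the initial configuration ends only its own walk. Any other invalid carbon ends at most four walks, one for each neighbor.

The number of initial carbons is therefore at most four times the number of invalid carbons. The output is nonnegative on every molecule, so $\lambda\ge0$. ∎
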